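# Chains of Distance Functions: A Cyclic Carathéodory Theorem for Base Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin's algorithm for minimizing a submodular function $f$ on $n$ elements stores a base as a convex combination of extreme bases induced by distance functions. We ask whether these distance functions can be made to form one closed chain, in which each step increments one label and each label is incremented once. We show that every base has such a representation, and we find one in strongly polynomial time with $O(n^9\log^3 n)$ evaluations of $f$. If $f$ is strictly submodular, a family of chains that does not depend on $f$ triangulates the base polyhedron and identifies it, piecewise linearly, with the bounded complex of the Shi arrangement. A spanning tree formula for the volume of every base polyhedron follows.

## 1 Introduction

Let $V=\{1,\dots,n\}$ with $n\ge 2$. Throughout, $f$ is a real-valued *submodular* function with $f(\emptyset)=0$, so that

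$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V. \tag{1}$$

It is *strictly submodular* if (1) is strict whenever neither set contains the other.

Every linear order of $V$ induces an extreme point of the base polyhedron $B(f)$. By Carathéodory's theorem, every point of $B(f)$ is a mixture of at most $n$ such extreme points. The theorem does not say how the orders are related to each other.

Orlin [15] describes orders by *distance functions*. Each element has an integer label, and the elements are sorted by label, with ties broken by index. His algorithm creates a new order by incrementing one label, which moves one element backward. Different elements are incremented in different distance functions, so the collection branches and has to be pruned by linear algebra.

The simplest collection that this operation can produce does not branch. Start from one distance function and increment each label once. After $n$ steps the original order has returned. We call such a sequence a *chain*. It has exactly the $n$ members that Carathéodory's theorem allows, and we ask whether one chain always suffices. Our results are as follows.

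1. Every base of every submodular function is a convex combination of the extreme bases of one chain (Theorem 1). Every minimizer of $f$ has a certificate of this form that is valid in Orlin's sense (Corollary 1).
2. A chain and its weights are encoded by one vector $p\in\mathbb R^V$. If $f$ is strictly submodular, each base is encoded by exactly one point of the bounded complex of the Shi arrangement, and that point depends monotonically on the base. This cuts $B(f)$ into $(n-1)^{n-1}$ cells, and the chains triangulate these cells (Theorem 2).
3. For every submodular $f$, the volume of $B(f)$ is a sum, over the spanning trees on $V$, of averaged products of edge lengths (Corollary 2).
4. For every submodular $f$ and every given base, a chain representation can be computed in strongly polynomial time (Theorem 3).

Thus any base is the time average of a periodic priority schedule in which each element is demoted at most once per period. If $B(f)$ has dimension $n-1$, a generic base needs $n$ different orders, and so fewer moves cannot suffice.

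The closest earlier result that we know is due to van den Heuvel and Thomassé [10]. Given a rational point $x$ of a matroid polytope, they assign to each element $v$ an arc of length $x(v)$ on a circle of length one, so that the elements covering any point are independent. For uniform matroids this is McNaughton's wrap-around rule [13]. Theorem 1 implies their theorem and extends it to the extreme bases of arbitrary real submodular functions.

Convex decompositions with no prescribed relation between the vertices are computed in [9], and integer decompositions are studied by Gijswijt and Regts [8]. In queueing, Federgruen and Groenevelt [6] reach performance vectors by dynamic priority rules with one parameter per class. For other triangulations and volume formulas, see Postnikov [16], Backman and Liu [1], and Defant, Sherman-Bennett, and Williams [3]. We have not found the chain representation or its connection with the Shi arrangement in the literature.

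Our algorithm borrows three ideas. Its balancing step, with a sum of squares as the potential, follows Iwata and Orlin [11]. It examines a linear piece by solving a linear system and a minimum ratio cycle problem, as in Végh's algorithm for quadratic flows [18]. It shows the ellipsoid method only small integers, in the spirit of Frank and Tardos [7]. The link between these ideas is Lemma 8, which turns approximate solutions into an exact inequality with coefficients $0,\pm1$.

The algorithm is not combinatorial, and it is not a faster way to minimize $f$. For that problem, Ene and Nguyen [5] obtain $\tilde O(n^2\,\mathrm{EO}+n^3)$ time, where EO is the time for one evaluation of $f$.

## 2 The Base Polyhedron and Chains

We write $x(S)=\sum_{v\in S}x(v)$ and $f_X(v)=f(X+v)-f(X)$. The indicator vector of $S$ is $\chi_S$, and $\mathbf 1=\chi_V$. The *bases* are the points of

$$B(f)=\{x\in\mathbb R^V: x(V)=f(V),\ x(S)\le f(S)\text{ for all }S\subseteq V\}.$$

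A *distance function* is a vector $d\in\mathbb Z^V$. Write $u\prec_d v$ if $(d(u),u)$ is lexicographically smaller than $(d(v),v)$. Define

$$y_d(v)=f_{\{u:\,u\prec_d v\}}(v).$$

We use two theorems of Edmonds [4]. First, the vectors $y_d$ are the extreme points of $B(f)$. Second, if $S$ minimizes $f$, then some base $x$ has $x(S)=f(S)$, is non-positive on $S$, and is non-negative on $V\setminus S$.

Note that $y_{d+\mathbf 1}=y_d$, and that $y_d(S)=f(S)$ if $S$ is an initial segment of $\prec_d$. If $u$ and $v$ are adjacent in an order and $X$ is the set preceding both, then swapping them changes the extreme base by $\pm\delta(X;u,v)(\chi_u-\chi_v)$, where

$$\delta(X;u,v)=f_X(v)-f_{X+u}(v)\ge 0 .$$

We call these numbers the *edge lengths* of $B(f)$.

**Definition.** Let $v_1,\dots,v_n$ be a permutation of $V$, let $d_0\in\mathbb Z^V$, and let $d_i=d_{i-1}+\chi_{v_i}$, so that $d_n=d_0+\mathbf 1$. The sequence $d_0,\dots,d_{n-1}$ is a *chain*. A *chain representation* of $x$ is an expression

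$$x=\sum_{i=0}^{n-1}\lambda_i\,y_{d_i},\qquad \sum_{i=0}^{n-1}\lambda_i=1,\qquad \lambda\ge0. \tag{2}$$

As one goes around a chain, $v$ gains predecessors only when its own label is incremented. Hence $y_{d_i}(v)$ is non-decreasing at all other steps; this is Lemma 4 of [15]. If $f$ is a matroid rank function and the weights $\lambda_i$ are laid out on a circle, then the matroid bases containing $v$ occupy one arc of length $x(v)$. This is the representation of [10].

For an example, let $n=3$ and let $f$ be strictly submodular, so that $B(f)$ is a hexagon. The chain $(0,0,0),(1,0,0),(1,1,0)$ induces the orders $123,231,312$, which give alternate vertices. The three remaining triangles also come from chains. One of them is $(0,0,0),(0,1,0),(1,1,0)$.

## 3 Fractional Distance Functions and the Shi Arrangement

For $p\in\mathbb R^V$, let

$$\Phi(p)=\int_0^1 y_{\lfloor p+\theta\mathbf 1\rfloor}\,d\theta. \tag{3}$$

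Write $p=d_0+r$ with $d_0$ integral and $1\ge r(v_1)\ge\dots\ge r(v_n)\ge0$. Then (3) is the chain representation with

$$\lambda_0=1-r(v_1)+r(v_n),\qquad \lambda_i=r(v_i)-r(v_{i+1})\quad(1\le i<n).$$

Conversely, (2) says that $x=\Phi(\sum_i\lambda_id_i)$. So finding a chain representation of $x$ is the same as solving $\Phi(p)=x$.

The convex hulls of the chains are called *alcoves*. They form the triangulation of $\mathbb R^V/\mathbb R\mathbf 1$ cut out by the hyperplanes $p(u)-p(v)\in\mathbb Z$; see [12]. The map $\Phi$ is affine on each alcove, but only a few of these hyperplanes matter. The *Shi arrangement* consists of the hyperplanes

$$p(u)-p(v)=0\quad\text{and}\quad p(u)-p(v)=1\qquad(u<v).$$

In $\mathbb R^V/\mathbb R\mathbf 1$ it has $(n-1)^{n-1}$ bounded regions [17]. Its *bounded complex* $\Sigma$ is the union of its bounded faces.

For $u\ne v$, let

$$s_p(u,v)=p(v)-p(u)+[u<v],$$

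where $[u<v]$ is 1 if $u<v$ and 0 otherwise. Then $s_p(u,v)+s_p(v,u)=1$, and the Shi hyperplanes are given by $s_p(u,v)\in\{0,1\}$.

Fix $v$. Let $d=\lfloor p+\theta\mathbf 1\rfloor$, and let $\varphi$ be the fractional part of $p(v)+\theta$. Then $d(u)-d(v)=\lfloor p(u)-p(v)+\varphi\rfloor$. Since $u\prec_dv$ means $d(u)-d(v)<[u<v]$, it holds exactly when $\varphi<s_p(u,v)$. As $\theta$ runs through $[0,1)$, so does $\varphi$. Therefore the $v$-th component of $\Phi$ is

$$\Phi_v(p)=\int_0^1 f_{\{u\ne v:\ s_p(u,v)>\varphi\}}(v)\,d\varphi. \tag{4}$$

Let $\pi_p(u,v)$ be the point of $[0,1]$ nearest to $s_p(u,v)$. It is the total weight of the orders in which $u$ precedes $v$. By (4), $\pi_p$ determines $\Phi(p)$. We also put

$$\delta_p(u,v)=\delta(X;u,v)\quad\text{for } X=\{w\notin\{u,v\}: s_p(w,v)>s_p(u,v)\}.$$

For a map $G:\mathbb R^V\to\mathbb R^V$, let $G_S=\sum_{v\in S}G_v$. We call $G$ *Laplacian* if it is continuous and has the following properties.

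3.1. $G_V$ is constant.

3.2. $G(p+t\mathbf 1)=G(p)$ for all $t\in\mathbb R$.

3.3. If $p\le p'$ and $p(v)=p'(v)$, then $G_v(p)\le G_v(p')$.

**Lemma 1 (Properties of $\Phi$).**

1. $\Phi$ is Laplacian. If $f$ is strictly submodular, equality in 3.3 implies $\pi_p(u,v)=\pi_{p'}(u,v)$ for all $u\neq v$.
2. $\Phi$ is affine on each closed region of the Shi arrangement. Inside a region and for $u\ne v$, the derivative $\partial\Phi_v/\partial p(u)$ is $\delta_p(u,v)$ if $0<s_p(u,v)<1$, and is 0 otherwise.

**Proof.** Property 3.1 holds because $\Phi(p)\in B(f)$. Continuity and 3.2 follow from (4). Under the hypothesis of 3.3 we have $s_{p'}(u,v)\le s_p(u,v)$ for all $u$. So the set in (4) can only shrink, and the integrand can only increase. If some $\pi_p(u,v)$ changes, then the set shrinks properly for an interval of values of $\varphi$. Strict submodularity then gives a strict increase.

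The integral (4) is affine in $p$ as long as the numbers $0$, $1$ and $s_p(u,v)$, for $u\ne v$, keep their relative order. Each equation $s_p(u,v)\in\{0,1\}$ is a Shi hyperplane. For $u<w$, the equation $s_p(u,v)=s_p(w,v)$ reads

$$p(u)-p(w)=[u<v]-[w<v]\in\{0,1\},$$

which is a Shi hyperplane as well. Finally, suppose that $0<s_p(u,v)<1$ and that $p(u)$ increases by a small $h$. The integrand then increases by $\delta_p(u,v)$ on an interval of length $h$, and is unchanged elsewhere. If $s_p(u,v)\notin[0,1]$, it does not change at all. ♦

We call $S$ an *upper set* of a vector $q$ if $q(u)\ge q(w)$ for all $u\in S$ and $w\notin S$. The next proof is an argument of Crandall and Tartar [2].

**Lemma 2 (Comparison).** If $G$ is Laplacian and $S$ is an upper set of $p'-p$, then $G_S(p')\le G_S(p)$. If $G=\Phi$, $f$ is strictly submodular, and equality holds, then $\pi_p(u,w)=\pi_{p'}(u,w)$ for all $u\in S$ and $w\notin S$.

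**Proof.** By 3.2, we may assume that $p'\ge p$ on $S$ and $p'\le p$ elsewhere. Let $m$ be the componentwise maximum of $p$ and $p'$. By 3.3, $G_u(p')\le G_u(m)$ for $u\in S$, and $G_w(p)\le G_w(m)$ for $w\notin S$. Summing gives

$$G_S(p')+G_{V\setminus S}(p)\le G_V(m)=G_V(p).$$

In the case of equality, Lemma 1 gives $\pi_{p'}(w,u)=\pi_m(w,u)$ and $\pi_p(u,w)=\pi_m(u,w)$. The claim follows since $\pi(u,w)+\pi(w,u)=1$. ♦

**Definition.** Let $H(p)$ be the graph on $V$ in which $u$ and $v$ are adjacent if $0\le s_p(u,v)\le1$. We call $p$ *gapless* if $H(p)$ is connected.

Adjacent elements have $|p(u)-p(v)|\le1$. So any two components of a gapless vector differ by at most $n-1$.

**Lemma 3 (Closing the Gaps).** For every $p$ there is a gapless $p'$ with $\pi_{p'}=\pi_p$. It is unique modulo $\mathbb R\mathbf 1$ and can be computed in strongly polynomial time. The gapless vectors, taken modulo $\mathbb R\mathbf 1$, are exactly the points of $\Sigma$.

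**Proof.** For distinct $u,v,w$ we have $[u<w]\ge[u<v]+[v<w]-1$. Hence every vector $p$ satisfies

$$s_p(u,w)-1\ \ge\ (s_p(u,v)-1)+(s_p(v,w)-1). \tag{5}$$

Thus the relation $s_p(u,v)\ge1$ is a strict partial order. Two elements are incomparable exactly when $0<\pi_p(u,v)<1$. Let $B_1,\dots,B_k$ be the components of the incomparability graph. An element that is comparable to two incomparable elements lies on the same side of both. So the components can be numbered in such a way that $\pi_p(u,v)=1$ whenever $u\in B_i$, $v\in B_j$ and $i<j$.

For a vector $p'$, define the gaps

$$g_i=\min\{s_{p'}(u,v)-1: u\in B_i,\ v\in B_{i+1}\}\qquad(1\le i<k).$$

By (5), $\pi_{p'}=\pi_p$ if and only if $p'-p$ is constant on each $B_i$ and all $g_i\ge0$. By shifting the components one after another, we can prescribe the gaps freely, and they determine $p'$ modulo $\mathbb R\mathbf 1$.

If all gaps are zero, then $H(p')$ is connected. If $g_i>0$, then (5) gives $s_{p'}(u,w)>1$ for all $u\in B_1\cup\dots\cup B_i$ and $w\in B_{i+1}\cup\dots\cup B_k$, so $H(p')$ is disconnected. This proves the first two statements.

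When $g_i>0$, we can raise $p'$ on $B_{i+1}\cup\dots\cup B_k$ indefinitely without leaving its open face of the Shi arrangement. So that face is unbounded. On the other hand, $H$ is constant on each open face, and so the face of a gapless vector is bounded. ♦

The last lemma of this section describes a step toward a target $b$ with $b(V)=G_V$. Suppose that $e=G(p)-b$ is not zero. Sort the components of $e$. Let $\gamma>0$ be the largest difference between consecutive ones, and let $S$ be the set of elements above this difference. We call $(S,\gamma)$ the *split* of $e$.

**Lemma 4 (Balancing Step).** Let $G$ be Laplacian, and suppose that $\tau\ge0$ satisfies

$$G_S(p+\tau\chi_S)=G_S(p)-\gamma/2. \tag{6}$$

Then $e'=G(p+\tau\chi_S)-b$ satisfies $\|e'\|_2^2\le(1-\frac1{2n^3})\|e\|_2^2$.

**Proof.** By 3.2 and 3.3, $e'\le e$ on $S$ and $e'\ge e$ elsewhere. The numbers $\alpha(v)=|e'(v)-e(v)|$ sum to $\gamma/2$ on $S$, and by 3.1 they do so on $V\setminus S$ as well. Hence

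$$\|e'\|_2^2-\|e\|_2^2=-2\sum_{v\in S}\alpha(v)e(v)+2\sum_{v\notin S}\alpha(v)e(v)+\sum_{v}\alpha(v)^2\le-\gamma^2+\frac{\gamma^2}2 .$$

Since $e(V)=0$, every $|e(v)|$ is at most $n\gamma$. So $\|e\|_2^2\le n^3\gamma^2$. ♦

## 4 Existence, Optimality Conditions, and Uniqueness

**Theorem 1.** *Let $f$ be submodular and let $x\in B(f)$. Then $x=\Phi(p)$ for some gapless $p$. In particular, $x$ has a chain representation with all labels in $\{0,\dots,n\}$.*

**Proof.** By Lemma 3, the image of $\Phi$ equals $\Phi(\Sigma)$, which is compact. Choose a gapless $p$ that minimizes the Euclidean norm of $e=\Phi(p)-x$. Suppose that $e\ne0$, and let $(S,\gamma)$ be its split. Either $e\ge\gamma/2$ on $S$, or $e\le-\gamma/2$ on $V\setminus S$. In both cases $e(S)\ge\gamma/2$.

For large $\tau$, the set $V\setminus S$ is an initial segment of every order used by $p+\tau\chi_S$. Then

$$\Phi_S(p+\tau\chi_S)=f(V)-f(V\setminus S)\le x(S)\le\Phi_S(p)-\gamma/2.$$

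By continuity, some $\tau$ satisfies (6), and Lemma 4 contradicts the choice of $p$. So $\Phi(p)=x$. After a translation, $p\in[0,n-1]^V$, which gives the bound on the labels. ♦

Let $x=\sum_{d\in D}\lambda_dy_d$ be a convex combination. In [15] it is called *valid* if two conditions hold: the labels of any one element differ by at most 1 over $D$, and $x(v)<0$ implies $d(v)=0$ for all $d\in D$. It satisfies the *optimality conditions* for $S$ if $x\le0$ on $S$, $x\ge0$ elsewhere, and $S$ is an initial segment of $\prec_d$ for every $d\in D$.

**Corollary 1 (Optimality Conditions on a Chain).** For every minimizer $S$ of a submodular function $f$, there is a chain representation whose support is valid and satisfies the optimality conditions for $S$.

**Proof.** By Edmonds' theorem, the restriction of $f$ to $S$ has a non-positive base, and the function $Y\mapsto f(S\cup Y)-f(S)$ on $V\setminus S$ has a non-negative base. Apply Theorem 1 to both; ground sets with fewer than two elements are trivial. Translate the two vectors to obtain $p$ with

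$$p\in[0,|S|-1]^S\times[|S|,n-1]^{V\setminus S}. \tag{7}$$

For every vector in this box, $S$ is an initial segment of all the orders in (3). Thus $\Phi(p)\le0$ on $S$ and $\Phi(p)\ge0$ elsewhere. The components of $\Phi$ outside $S$ do not depend on the components of $p$ in $S$.

Among all vectors in (7) with these signs, choose one that minimizes $p(V)$. Its smallest component is 0, by 3.2. Suppose that $\Phi_v(p)<0$ and $p(v)>0$. Then $v\in S$. A slight decrease of $p(v)$ keeps $\Phi_v$ negative and, by 3.3, increases no other component of $\Phi$. This contradicts minimality. So $\Phi_v(p)<0$ implies $p(v)=0$, and $D=\{\lfloor p+\theta\mathbf 1\rfloor:0\le\theta<1\}$ is as required. ♦

**Theorem 2.** *Let $f$ be strictly submodular.*

1. *If $\Phi_w(p')\le\Phi_w(p)$ for all $w\ne u$, then $\pi_{p'}(u,w)\ge\pi_p(u,w)$ for all $w\ne u$.*
2. *$\Phi$ is a homeomorphism from $\Sigma$ onto $B(f)$. It maps the bounded faces of the Shi arrangement to a polyhedral subdivision of $B(f)$ with $(n-1)^{n-1}$ maximal cells. It maps the alcoves contained in $\Sigma$ to a triangulation of $B(f)$ whose vertices are the extreme bases.*

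Part 1 says that if $u$ gains at the expense of any other elements, then it precedes every other element at least as often as before.

**Proof.** Let $q=p'-p$, and suppose that $\pi_{p'}(u,w)<\pi_p(u,w)$. Then $q(u)>q(w)$. The upper set $S=\{v:q(v)\ge q(u)\}$ contains $u$ but not $w$. Lemma 2 gives $\Phi_S(p')<\Phi_S(p)$, and so $\Phi_{V\setminus S}(p')>\Phi_{V\setminus S}(p)$. This contradicts the hypothesis of part 1.

If $\Phi(p)=\Phi(p')$, then part 1 gives $\pi_p=\pi_{p'}$. By Lemma 3, $\Phi$ is injective on $\Sigma$, and by Theorem 1 it is onto $B(f)$. Since $\Sigma$ is compact, $\Phi$ is a homeomorphism. An injective map that is affine on each face of a polyhedral complex carries it to an isomorphic complex. We apply this to the bounded faces, using Lemma 1, and to their refinement by alcoves. The vertices of the alcoves are distance functions, so they are mapped to extreme bases. ♦

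Strictness cannot simply be dropped, since $\Phi$ is constant when $f$ is modular. The following consequence, however, holds for all $f$.

We measure the volume of $B(f)$ after deleting the last coordinate. For a spanning tree $T$ on $V$ and $v\ne n$, let $T(v)$ be the neighbor of $v$ on the path to $n$. Let

$$\Pi_T=\{p: p(n)=0,\ 0<s_p(T(v),v)<1\text{ for all }v\ne n\}.$$

This is a parallelepiped of volume 1, and it does not depend on $f$.

**Corollary 2 (Volume).** For every submodular $f$,

$$\operatorname{vol}B(f)=\sum_T\int_{\Pi_T}\ \prod_{v\ne n}\delta_p(T(v),v)\ dp. \tag{8}$$

**Proof.** Suppose first that $f$ is strictly submodular. The Jacobian $J$ of $\Phi$ has zero row sums, by 3.2. By the directed matrix-tree theorem, the determinant of $-J$ with row and column $n$ deleted is $\sum_T\prod_{v\ne n}J(v,T(v))$. By Theorem 2, the volume is the integral of this non-negative quantity over $\Sigma$. By Lemma 1, the term of $T$ equals the product in (8) on $\Pi_T\subseteq\Sigma$, and vanishes elsewhere.

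For general $f$, apply this to $f(X)+\varepsilon|X|(n-|X|)$ and let $\varepsilon$ tend to 0. Both sides of (8) are continuous in $\varepsilon$. ♦

If all edge lengths are 1, then (8) gives the familiar volume $n^{n-2}$ of the regular permutohedron.

## 5 A Strongly Polynomial Algorithm for Finding a Chain

From now on, $f$ is any submodular function and $x\in B(f)$ is given. For the analysis, fix a gapless $p^*$ with $\Phi(p^*)=x$ and $p^*(n)=0$.

The algorithm will aim at targets near $x$, and these may lie outside $B(f)$. To make them reachable, we add a term that acts only when two labels are more than $n$ apart. With $t^+=\max\{t,0\}$, let

$$h_v(p)=\sum_{u\in V}\big[(p(u)-p(v)-n)^+-(p(v)-p(u)-n)^+\big],\qquad G(p)=\Phi(p)-x+h(p).$$

The map $G$ is Laplacian, $G_V=0$, and $G(p^*)=0$. For every nonempty proper subset $S$, the value $G_S(p+\tau\chi_S)$ is non-increasing in $\tau$ and tends to $-\infty$. So (6) always has a solution.

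**Lemma 5.** If $G(p)=0$, then $\Phi(p)=x$.

**Proof.** It suffices to show that $h(p)=0$. Suppose that $p(i)-p(j)>n$ for some $i,j$, and let $q=p-p^*$. The upper set $S=\{v:q(v)\ge q(i)\}$ contains $i$ but not $j$. For $u\in S$ and $w\notin S$, we have $p(w)-p(u)<p^*(w)-p^*(u)<n$. Hence

$$h_S(p)=-\sum_{u\in S,\,w\notin S}(p(u)-p(w)-n)^+<0.$$

By Lemma 2, $\Phi_S(p)\le\Phi_S(p^*)=x(S)$. So $G_S(p)<0$, a contradiction. ♦

Add the hyperplanes $p(u)-p(v)=n$, for all $u\ne v$, to the Shi arrangement. We call the closed regions of the enlarged arrangement *cells*. The map $G$ is affine on each cell. Each cell is described by $O(n^2)$ inequalities $z(u)-z(v)\le k$, with $k$ an integer and $|k|\le n$.

A pair $(a,k)$ is *small* if $a\in\{0,\pm1\}^V$ and $k$ is an integer with $|k|\le n^2$. The algorithm searches for a cell that contains a zero of $G$. It relies on two procedures, which are implemented in Section 6.

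**Procedure Estimate($C$)**

INPUT: a cell $C$.

OUTPUT: a point $z\in C$ with $\|G(z)\|_1\le n^2\|G(z')\|_1$ for all $z'\in C$.

**Procedure Separate($C,z$)**

INPUT: a cell $C$ and the point $z=\text{Estimate}(C)$, where $G(z)\ne0$.

OUTPUT: a small pair $(a,k)$ with $a\cdot z'\le k<a\cdot p^*$ for all $z'\in C$.

**Algorithm Chain**
**begin**
&emsp;let $E$ be the ball of radius $n^2$ around 0 in the subspace $\{z: z(n)=0\}$;
&emsp;**repeat**
&emsp;&emsp;let $c$ be the center of $E$, and let $C$ be a cell containing $c$;
&emsp;&emsp;$z:=\text{Estimate}(C)$;
&emsp;&emsp;**if** $G(z)=0$ **then** close the gaps of $z$ and **return** its chain representation;
&emsp;&emsp;$(a,k):=\text{Separate}(C,z)$;
&emsp;&emsp;apply one ellipsoid step to $E$, keeping the half $\{z': a\cdot z'\ge a\cdot c\}$;
&emsp;**end repeat**
**end**

The center $c$ serves only to name a cell, and it need never come close to a zero of $G$. This is why the number of iterations will not depend on the values of $f$.

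## 6 The Auxiliary Matrix and How to Choose the Cut

On a cell $C$, write $G(z)=g+Az$. We call $A$ the *auxiliary matrix* of $C$. By (4) and Lemma 1, $g$ and $A$ can be computed with $O(n^2)$ evaluations of $f$. Properties 3.1–3.3 imply the following.

6.1. The off-diagonal entries of $A$ are non-negative.

6.2. Every column sum of $A$ is zero.

6.3. Every row sum of $A$ is zero.

The sign pattern is that of the auxiliary matrix in [15]. Property 6.3 is what a chain adds: incrementing every label once restores the order. Thus $-A$ is the Laplacian matrix of an Eulerian weighted digraph.

**Lemma 6.** For $q\in\mathbb R^V$, let $N(q)=\max_{u\ne v}A(u,v)\,|q(u)-q(v)|$. Then

$$2N(q)\le\|Aq\|_1\le n(n-1)N(q).$$

**Proof.** By 6.3, $(Aq)(u)=\sum_{v\ne u}A(u,v)(q(v)-q(u))$, which gives the upper bound.

For the lower bound, fix $u,v$ with $q(u)\ne q(v)$. After negating $q$ if necessary and adding a constant, we have $q(u)=0>q(v)$. Let $S=\{w:q(w)\ge0\}$. Then

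$$(Aq)(S)=\sum_{w\in V}q(w)\sum_{i\in S}A(i,w).$$

By 6.1 and 6.2, the inner sum is non-positive for $w\in S$ and non-negative for $w\notin S$. So every term is non-positive, and the term of $v$ is at most $A(u,v)q(v)$. Since $(Aq)(V)=0$, we obtain $\|Aq\|_1\ge2|(Aq)(S)|\ge2A(u,v)|q(v)|$. ♦

**Lemma 7.** Estimate can be implemented in strongly polynomial time with $O(n^2)$ evaluations of $f$.

**Proof.** Consider the graph that joins $u$ and $v$ when $A(u,v)+A(v,u)>0$. By Lemma 6, the kernel of $A$ consists of the vectors that are constant on each component. By 6.2, every vector in the range of $A$ sums to zero on each component. Counting dimensions shows that the range contains all such vectors.

Let $r$ be obtained by averaging $g$ over each component, and solve $Az^\circ=r-g$. For $z'\in C$,

$$G(z')=r+A(z'-z^\circ).$$

The vectors $G(z')$ and $r$ have the same sum on each component, and so $\|r\|_1\le\|G(z')\|_1$. It follows that $\|A(z'-z^\circ)\|_1\le2\|G(z')\|_1$. Lemma 6 then gives $N(z'-z^\circ)\le\|G(z')\|_1$.

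Let $z$ minimize $N(z-z^\circ)$ over $C$. For every $z'\in C$,

$$\|G(z)\|_1\le\|r\|_1+n(n-1)N(z'-z^\circ)\le n^2\|G(z')\|_1 .$$

It remains to compute $z$. The conditions $z\in C$ and $N(z-z^\circ)\le t$ form a system of $O(n^2)$ inequalities $z(u)-z(v)\le\ell+\kappa t$ with $\kappa\ge0$. Regard each inequality as an arc of length $\ell+\kappa t$. The system is feasible exactly when there is no negative cycle. A cycle on which $\kappa$ vanishes is not negative, because $C\ne\emptyset$. So finding the least feasible $t\ge0$ is a minimum cost-to-time ratio cycle problem. Megiddo's parametric search [14] solves it in strongly polynomial time, and a shortest path computation then yields $z$. ♦

Separate uses the following procedure, in which $b(V)=0$ and $\varepsilon>0$.

**Procedure Balance($p,b,\varepsilon$)**
**begin**
&emsp;**while** $\|G(p)-b\|_2^2\ge\varepsilon^2$
&emsp;&emsp;let $(S,\gamma)$ be the split of $G(p)-b$;
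&emsp;&emsp;let $\tau$ be the least non-negative solution of (6);
&emsp;&emsp;$p:=p+\tau\chi_S$;
&emsp;**end while**
&emsp;**return** $p$;
**end**

The function $\tau\mapsto G_S(p+\tau\chi_S)$ is monotone and piecewise linear. Its breakpoints are among the $O(n^2)$ values at which the ray crosses a hyperplane. So $\tau$ is found by binary search and one linear equation. Each evaluation of $G$ takes $O(n^2)$ evaluations of $f$, and hence a step of Balance takes $O(n^2\log n)$ of them.

**Lemma 8.** Separate can be implemented with $O(n^6\log^2n)$ evaluations of $f$ and a number of arithmetic operations polynomial in $n$.

**Proof.** Let $\Delta=\|G(z)\|_1$ and $\varepsilon=\Delta/(2n^4)$. For each $u\in V$, let

$$b^u=\varepsilon(\mathbf 1-n\chi_u),\qquad p^u=\text{Balance}(z,b^u,\varepsilon).$$

The initial error is at most $\Delta+2n\varepsilon=O(n^4)\,\varepsilon$. By Lemma 4, each of the $n$ calls makes $O(n^3\log n)$ steps, which gives the stated bound. On termination,

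$$G_u(p^u)>-n\varepsilon,\qquad G_w(p^u)>0\quad\text{for all }w\ne u. \tag{9}$$

Define

$$P=\{z': z'(u)-z'(w)\le p^u(u)-p^u(w)\ \text{ for all }u\ne w\}.$$

We first claim that $p^*\in P$. Otherwise there are $u$ and $w$ such that $q=p^*-p^u$ has $q(u)>q(w)$. The upper set $S=\{v:q(v)\ge q(u)\}$ contains $u$ but not $w$. By Lemma 2 and (9),

$$0=G_S(p^*)\le G_S(p^u)=-G_{V\setminus S}(p^u)<0,$$

a contradiction.

We next claim that $P\cap C=\emptyset$. Let $z'\in P$ and $u\in V$. Translate $z'$ so that $z'(u)=p^u(u)$. Then $z'\ge p^u$, and 3.3 gives $G_u(z')\ge G_u(p^u)>-n\varepsilon$. This holds for every $u$, and $G_V=0$. Therefore

$$\|G(z')\|_1<2n^2\varepsilon=\Delta/n^2.$$

By the guarantee of Estimate, $z'\notin C$.

Both $P$ and $C$ are given by bounds on differences of two variables. As they are disjoint, their inequalities together contain a simple negative cycle, which the Bellman–Ford algorithm finds. Add up the inequalities of this cycle that come from $C$. The result is an inequality $a\cdot z'\le k$ that holds on $C$. The cycle has at most $n$ arcs, and it enters and leaves each element at most once, so $(a,k)$ is small.

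The remaining inequalities of the cycle come from $P$. They add up to $-a\cdot z'\le\beta$, where $k+\beta<0$. Since $p^*\in P$, we conclude that $a\cdot p^*\ge-\beta>k$. In particular $a\ne0$, because $C$ is nonempty. ♦

## 7 Proof of Correctness and Time Bound

**Theorem 3.** *Given an evaluation oracle for a submodular function $f$ and a base $x\in B(f)$, Algorithm Chain returns an exact chain representation of $x$. It makes $O(n^9\log^3n)$ evaluations of $f$, and its number of arithmetic operations and comparisons is polynomial in $n$. If $x$ and the values of $f$ are rationals of size at most $L$, then all numbers computed have size polynomial in $n$ and $L$.*

We need one more lemma. Let $Q$ be the set of all $z$ with $z(n)=0$ such that $a\cdot z>k$ for every small pair with $a\cdot p^*>k$.

**Lemma 9.** $Q$ lies in the initial ball of the algorithm and has volume at least $2^{-O(n^2\log n)}$.

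**Proof.** Since $|p^*(v)|\le n-1$, the inequalities defining $Q$ include $-n<z(v)<n$. This proves the first statement.

Now maximize $\rho$ subject to $z(n)=0$ and $a\cdot z\ge k+\rho$ for all the pairs defining $Q$. The point $p^*$ shows that the optimum is positive. The bounds on $z(v)$ show that it is finite and is attained at a vertex. There are $n$ free variables, the coefficients are $0,\pm1$, and the right-hand sides are integers. By Cramer's rule, the optimum is at least $1/n!$. So $Q$ contains a cube of side $1/(n\cdot n!)$. ♦

**Proof of Theorem 3.** If the algorithm stops, then $\Phi(z)=x$ by Lemma 5. Closing the gaps does not change $\Phi(z)$. After a translation, $z\in[0,n-1]^V$. So $\lfloor z\rfloor$ can be found by comparisons, and sorting the fractional parts gives (2).

We use the central-cut ellipsoid method with rounding [9, Theorem 3.2.1 and its proof], or bisection if $n=2$. In dimension at most $n$, and starting from a ball of radius $R\ge1$, this method keeps every point of the ball that satisfies all the cuts. It brings the volume below $\eta$ within $O(n^2\log(2R)+n\log(1/\eta))$ steps. For cut vectors with entries $0,\pm1$, its own bit complexity is polynomial in $n$, $\log R$ and $\log(1/\eta)$.

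In each iteration that does not stop, every $z'\in Q$ satisfies $a\cdot z'>k\ge a\cdot c$. Hence $Q\subseteq E$ throughout. By Lemma 9, there are $O(n^3\log n)$ iterations.

To find a cell containing $c$, we compare $c$ with each hyperplane. Ties are broken by an infinitesimal move in the direction $(1,2,\dots,n)$, which is parallel to none of the hyperplanes. By Lemmas 7 and 8, an iteration takes $O(n^6\log^2n)$ evaluations and polynomially many other operations. This proves the bounds on the number of operations.

Finally, we bound the sizes of the numbers. For every cell, the entries of $g$ and $A$ have size polynomial in $n$ and $L$. Estimate reads only the cell, so the same is true of $z$, $\varepsilon$ and the targets $b^u$.

Consider a step of Balance. On a cell containing $p$, both $G_S(p)$ and the chosen difference $\gamma$ are affine functions of $p$. Since $\tau$ is the least solution of (6), the ray reaches it through a cell in which $G_S$ has negative slope. Solving (6) on that cell expresses $\tau$ as an affine function of $p$. The step therefore has the form $p\mapsto Mp+m$, where $M$ and $m$ are formed from $b^u$ and the data of two cells. Their sizes are bounded by a fixed polynomial that does not depend on $p$. A composition of $O(n^3\log n)$ such maps has polynomial size. Every call of Balance starts afresh from an output of Estimate, so sizes do not accumulate between iterations. ♦

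We have shown that one closed chain of distance functions represents any base, and that such a chain can be found in strongly polynomial time. The search among the cells relies on the ellipsoid method. We do not know whether a combinatorial rule that pivots from one chain to an adjacent chain can achieve a strongly polynomial bound.
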